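# Tail Prediction at the Nominal Level Far Beyond the Sample: Optimal Rates under a Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate of the value-at-risk at level $p$ should be exceeded by the next loss with probability at most $p$. Asymptotic unbiasedness does not ensure this. For $n$ independent heavy-tailed observations satisfying the usual second-order condition with a negative index, we construct a fully data-driven estimator that has this property for all large $n$, provided $p\le1/n$ and $\ell=\log(1/p)=o(n)$. It is the larger of two linearized extended Pareto fits, with the threshold and the second-order parameter read off from the data below the threshold. If the second-order term is of order $u^\beta$ at tail probability $u$, the error on the logarithmic scale is at most of order
$$\ell\,n^{-\beta/(1+2\beta)}+\ell\,(\ell/n)^{\beta/(1+\beta)}.$$
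The first term is the classical estimation error. We prove that the second is unavoidable for every estimator that keeps its level uniformly over a second-order class. For a class with a known bound on the derivative of the second-order term, we find the asymptotically exact trade-off between bias and exceedance probability.

*Key Words:* bias reduction; calibration; heavy tails; peaks-over-threshold; prediction bound; threshold selection; value-at-risk.

## 1 INTRODUCTION

A bank or insurer holding capital equal to the value-at-risk $q_p=F^{\leftarrow}(1-p)$ expects the next loss to exceed that capital with probability at most $p$. In practice $q_p$ is replaced by an estimate $\tilde q$ computed from past losses $X_1,\dots,X_n$. For independent losses with distribution function $F=1-\bar F$, the probability that counts is then
$$\pi_F(\tilde q)=\Pr[X_{n+1}>\tilde q]=\mathrm E\,\bar F(\tilde q).\tag{1.1}$$
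We call $\tilde q$ *valid* if $\pi_F(\tilde q)\le p$. For $p\ge1/(n+1)$, a suitable order statistic is valid for every $F$. Smaller levels call for a model of the tail.

For heavy tails, the standard method extrapolates a Pareto distribution fitted to the $k$ largest observations (Weissman, 1978). Beirlant, Joossens and Segers (2005, 2009) added a second-order term to this model. Their extended generalized Pareto distribution (EGPD) permits lower thresholds and gives asymptotically unbiased tail estimates. Relative consistency of such estimates is obtained under the restriction $\log\{k/(np)\}=o(\sqrt k)$, while the bias limits the size of $k$; see also de Haan and Ferreira (2006, chapter 4). Moreover, these results describe limit distributions. The probability (1.1) is an exponential moment of the error in $\log\tilde q$, and it can be dominated by rare samples in which the tail looks light.

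The effect is visible at ordinary sample sizes. Take $n=1691$ and $k=300$, as in the exchange rate example of Beirlant *et al.* (2005), and let $p=10^{-4}$. Use Weissman's formula with a tail index estimator that is bias-corrected as appropriate for a Student-$t_4$ tail. By the calculation in section 2, the result is exceeded about twice as often as intended, even for exactly Pareto data.

Our aim is to determine how far valid extrapolation can go and what it costs. Under the second-order condition that motivates the EGPD, with none of its parameters known, we obtain validity for large $n$ throughout the range $p\le1/n$, $\log(1/p)=o(n)$. Within the classical range, validity costs nothing in the rate of convergence. Beyond that range a different rate appears, and we prove that no uniformly valid estimator improves on it.

The requirement $\pi_F(\tilde q)=p$ is known as probability-unbiasedness. It has been studied in parametric models by Gerrard and Tsanakas (2011), Francioni and Herzog (2012) and Pitera and Schmidt (2022). The closest semiparametric work is Hall, Peng and Tajvidi (2002), who analyze the coverage error of Pareto-based prediction intervals and show that extrapolation can reach exponentially far. Pasche, Lam and Engelke (2025) construct prediction bounds from upper confidence bounds for extreme quantiles. Gösgens, van Parys and Zwart (2026) study large and moderate deviations for conservative estimation of the tail index. To our knowledge, neither the optimal accuracy of a valid estimator nor a data-driven method attaining it was known.

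Section 2 motivates the new extrapolation rule. The estimator and its properties are given in section 3, and the lower bounds in section 4. The proofs are in the appendix.

## 2 THE NEW EXTRAPOLATION RULE

Suppose that, for small $u$,
$$\log q_u=\mu+\gamma\{\log(1/u)+R(u)\},\qquad \gamma>0,\quad R(0+)=0.\tag{2.1}$$
The second-order condition states that $R$ is eventually nonzero and of constant sign and that, for some $\beta>0$,
$$R(uv)/R(u)\to v^\beta\qquad\text{as }u\downarrow0,\text{ for all }v>0.\tag{2.2}$$
This is the quantile form of condition (2.4) in Beirlant *et al.* (2005) with a nonzero limit, and $\beta=-\gamma\rho$ in their notation; see also Lemma 2.4 in Beirlant *et al.* (2009). No density is assumed.

For uniform statements, let $\mathcal C(\beta,\varepsilon,u_0)$, with $0<u_0<1$, be the class of distributions satisfying (2.1) on $(0,u_0]$, for some $\mu$ and $\gamma$, and
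$$\left|\frac{R(uv)}{R(u)}-v^\beta\right|\le\varepsilon,\qquad u^{2\beta}\le|R(u)|\le u^{\beta/2}\qquad(0<u\le u_0,\ 0<v\le1).\tag{2.3}$$
By the uniform convergence theorem (Bingham *et al.*, 1987, Theorem 1.5.2), a distribution satisfying (2.1)–(2.2) belongs to this class for every $\varepsilon>0$, once $u_0$ is small enough.

Write $Y_k=\log X_{n-k,n}$, where $X_{1,n}\le\dots\le X_{n,n}$ are the order statistics, and let $Z_j=j(Y_{j-1}-Y_j)$. A kernel $K$ on $[0,1]$ with integral one defines the weights $w_j=\int_{(j-1)/k}^{j/k}K$ and the tail index estimator $\sum_{j\le k}w_jZ_j$ (Csörgő, Deheuvels and Mason, 1985). A linearized second-order fit with working value $b$ for $\beta$ corresponds to
$$K_b(v)=\frac{(1+b)^2}{b^2}-\frac{(1+b)(1+2b)}{b^2}\,v^b;$$
see Feuerverger and Hall (1999) and Gomes and Martins (2002). Its asymptotic variance, $\gamma^2\int K_b^2=\gamma^2(1+b)^2/b^2$, is that of the EGPD estimator.

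Consider $\log\tilde q=Y_k+\sum_{j\le k}c_jZ_j$ with constants $c_j>-1$. For Pareto data, the $Z_j/\gamma$ are independent standard exponentials, independent of $Y_k$. Hence
$$\pi_F(\tilde q)\le\frac{k+1}{n+1}\prod_{j=1}^k\frac1{1+c_j},\tag{2.4}$$
with equality if all $c_j\ge0$.

Put $L_k=\log\{(k+1)/(np)\}$. The plug-in rule takes $c_j=L_kw_j$. For a continuous kernel, $k\to\infty$ and $0<L_k=o(k)$, the bound (2.4) is asymptotically an equality, and it inflates the level by the factor $\exp\{(1+o(1))L_k^2\int K^2/(2k)\}$. With $K=K_{1/2}$ this gives the example in section 1.

We replace the plug-in sum by
$$S_k(K,L)=\sum_{j=1}^kc_jZ_j,\qquad c_j=e^{Lw_j}-1.\tag{2.5}$$
Now $\prod(1+c_j)=e^L$. With $L=L_k$, the rule is therefore valid for Pareto data, whatever the kernel.

For other distributions, the term $R$ adds a bias of unknown size and sign. To first order, this bias is proportional to
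$$\int_0^1K_b(v)v^\beta\,dv=\frac{(1+b)(b-\beta)}{b(1+\beta)(1+b+\beta)}.\tag{2.6}$$
Fits with working values on opposite sides of $\beta$ thus err in opposite directions, a fact also noted by Zhou (2026) in the context of confidence sets. The larger of the two fits is then conservative, and no bound on the size of the bias is needed.

## 3 ESTIMATION METHOD

It remains to choose the working values and the threshold without disturbing (1.1). We do so using only order statistics at or below the threshold. Put
$$\ell=\log(1/p),\qquad \omega=\log(n/\ell),\qquad s(k)=k^{-1/2}+\ell/k,$$
and let $k_0$ and $k_1$ be the largest powers of two not exceeding $\ell\omega$ and $n/(8\omega)$, respectively. With $T_k=Y_k-2Y_{2k}+Y_{4k}$, define the external estimates
$$\hat\gamma=\frac{Y_{k_1}-Y_{2k_1}}{\log2},\qquad\hat\beta=\log_2\frac{T_{2k_1}}{T_{k_1}}.$$
Let $\hat k$ be the largest power of two in $[k_0,k_1]$ such that
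$$|T_k|\le\hat\gamma\,s(k),\tag{3.1}$$
and let $\hat k=k_0$ if there is none. The estimator is
$$\log\hat q_p=Y_{\hat k}+\max\bigl\{0,\ S_{\hat k}(K_{\hat\beta/2},L_{\hat k}),\ S_{\hat k}(K_{2\hat\beta},L_{\hat k})\bigr\}.\tag{3.2}$$
If one of these quantities is undefined, or if $\hat\beta\le0$, set $\hat q_p=\infty$.

Sequential threshold selection was used by Drees and Kaufmann (1998). Here the direction of the search matters. It runs from the center of the data into the tail, so $\hat k$ is a stopping time and no correction for multiplicity is required.

The accuracy of (3.2) is described by
$$r_n(F)=\ell\inf_{0<u\le u_0}\Bigl\{|R(u)|+\frac1{\sqrt{nu}}+\frac{\ell}{nu}\Bigr\}.\tag{3.3}$$
Asymptotic statements refer to levels $p=p_n$ such that
$$p\le1/n,\qquad \log(1/p)=o(n).\tag{3.4}$$

**Theorem 3.1.** *For every $\beta>0$ there is an $\varepsilon>0$ such that the following holds for every $u_0$, with $\mathcal C=\mathcal C(\beta,\varepsilon,u_0)$.*

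*(a) There is an $\eta>0$ such that, whenever $n\ge2$ and $e^{-\eta n}\le p\le1/n$,*
$$\sup_{F\in\mathcal C}\Pr\nolimits_F[X_{n+1}>\hat q_p]\le p.$$

*(b) Under (3.4), uniformly in $F\in\mathcal C$,*
$$\gamma^{-1}\log(\hat q_p/q_p)=O_P\bigl(r_n(F)\bigr).$$

*In particular, if $F$ satisfies (2.1)–(2.2) and $p$ satisfies (3.4), then $\hat q_p$ is valid for all large $n$ and has the accuracy stated in (b).*

The proof is in Appendix A.2. The estimator does not use $\beta$, $\varepsilon$ or $u_0$.

If $|R(u)|\asymp u^\beta$, then
$$r_n(F)\asymp\ell\,n^{-\beta/(1+2\beta)}+\ell\,(\ell/n)^{\beta/(1+\beta)}.\tag{3.5}$$
The two terms cross at $\ell\asymp n^{\beta/(1+2\beta)}$, which is also where relative consistency ends. Below this point we recover the rate of the optimally tuned Weissman estimator. Above it, $\hat k$ is of order $(\ell n^\beta)^{1/(1+\beta)}$, so a more remote level requires a *lower* threshold. Throughout (3.4), $\log\hat q_p/\log q_p\to1$ in probability. Table 1 gives examples.

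Table 1: *Transition point and rate beyond it for some heavy-tailed distributions.*

| distribution | $\beta$ | transition at $\ell\asymp$ | rate beyond it |
|---|---|---|---|
| Fréchet | $1$ | $n^{1/3}$ | $\ell(\ell/n)^{1/2}$ |
| Student-$t_\nu$ | $2/\nu$ | $n^{2/(\nu+4)}$ | $\ell(\ell/n)^{2/(\nu+2)}$ |
| GPD, $\gamma>0$ | $\gamma$ | $n^{\gamma/(1+2\gamma)}$ | $\ell(\ell/n)^{\gamma/(1+\gamma)}$ |

*Remark 3.1.* The level can also be matched from below. Fix $F$ satisfying (2.1)–(2.2) and assume (3.4). If $r_n(F)\to0$, then $\bar F(\hat q_p)/p\to1$ in probability, and Fatou's lemma together with (a) gives $\pi_F(\hat q_p)/p\to1$.

For larger $r_n(F)$, suppose that $F$ is continuous and $np\to0$, and choose $\theta=\theta_n\in[p,1)$. Report $X_{n,n}$ with probability $(1-\theta)(n+1)p$, independently of the data, and report $\hat q_{\theta p}$ otherwise. For large $n$ the exceedance probability lies in $[(1-\theta)p,p]$, and the logarithmic error is $O_P\{r_n(F)+\log(1/\theta)\}$. So when $r_n(F)\to\infty$, a slowly vanishing $\theta$ gives asymptotic probability-unbiasedness at the same rate.

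*Remark 3.2.* Validity also controls the uncovered loss. If $\gamma<1$, Karamata's theorem gives $\mathrm E(X-q)_+\sim C\bar F(q)^{1-\gamma}$ as $q\to\infty$. For each $\delta>0$ and all $q\ge0$, the left-hand side is thus at most $(1+\delta)C\bar F(q)^{1-\gamma}+C_\delta\bar F(q)$. For $F$ and $p$ as in the last sentence of Theorem 3.1, Jensen's inequality yields
$$\mathrm E(X_{n+1}-\hat q_p)_+\le(1+o(1))\,\mathrm E(X-q_p)_+.$$

*Remark 3.3.* The numerical constants in the definition of $\hat q_p$ were chosen for the proof and have not been tuned for small samples. The sample size from which validity is guaranteed depends on $\beta$ and $u_0$. Serial dependence and the case $\beta=0$ are not covered.

## 4 OPTIMALITY

The term $\ell/(nu)$ in (3.3) has no counterpart in estimation theory. The next theorem shows that it cannot be removed. Part (a) bounds the error at each individual $F$, not only at a least favorable one.

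**Theorem 4.1.** *Let $F$ satisfy (2.1)–(2.2), let $\varepsilon>0$, and let $u_0$ be sufficiently small. Assume (3.4) and write $r_n=r_n(F)$. There exist $c>0$ and, for large $n$, distributions $G_n\in\mathcal C(\beta,\varepsilon,u_0)$ with $r_n(G_n)=O(r_n)$ such that every sequence of estimators $\tilde q$ has the following properties.*

*(a) If $r_n\to\infty$ and $\pi_{G_n}(\tilde q)\le p\,e^{cr_n}$, then*
$$\Pr\nolimits_F\bigl[\gamma^{-1}\log(\tilde q/q_p)>c\,r_n\bigr]\to1.$$
*This applies in particular to every estimator that is valid on $\mathcal C(\beta,\varepsilon,u_0)$.*

*(b) If $r_n=O(1)$, then the error of $\log\tilde q$ is not $o_P(r_n)$ under both $F$ and $G_n$.*

The proof is in Appendix A.3. Part (b) is the familiar bound of Hall and Welsh (1984) and Drees (1998), written for quantiles. Part (a) combines a perturbation of their type with a large-deviation change of measure, a device used for conservative decisions by Van Parys, Mohajerin Esfahani and Kuhn (2021). It implies that, beyond the classical range, an estimator retaining the classical rate at $F$ is exceeded at least $e^{cr_n}$ times too often under $G_n$.

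With a known bound on the second-order term, the trade-off can be computed exactly. For $0<A<1$, let $\mathcal H(A,\beta)$ consist of the distributions satisfying (2.1) on $(0,1)$ with $R$ absolutely continuous and $|R'(u)|\le Au^{\beta-1}$. Put
$$\ell_\beta=\ell-\frac{\log n}{1+\beta},\qquad \Delta_n=(2A)^{1/(1+\beta)}\Bigl\{\frac{(1+\beta)\ell_\beta}{\beta n}\Bigr\}^{\beta/(1+\beta)},\qquad \Pi_n=\frac{1+\beta}{1+2\beta}\,\ell_\beta\Delta_n.$$

**Theorem 4.2.** *Assume (3.4) and fix $\theta\in[0,1]$. Then*
$$\inf_{\tilde q}\ \sup_{F\in\mathcal H(A,\beta)}\gamma^{-1}\,\mathrm E_F\log(\tilde q/q_p)=(1-\theta+o(1))\,\Pi_n,$$
*where the infimum is over all estimators $\tilde q\ge X_{1,n}$ such that $\pi_F(\tilde q)\le p\,e^{\theta\Pi_n}$ for every $F\in\mathcal H(A,\beta)$.*

The proof is in Appendix A.4. Thus validity on this class forces a worst-case upward bias of $(1+o(1))\gamma\Pi_n$ on the logarithmic scale. Conversely, an estimator without upward bias is exceeded at least $\exp\{(1+o(1))\Pi_n\}$ times too often for some member of the class. The optimum is attained by (2.5) with a kernel proportional to $1-v^\beta$, the shape found optimal for tail index estimation by Csörgő *et al.* (1985).

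*Remark 4.1.* One can also obtain a valid estimator by Bonferroni's inequality, from an upper confidence bound for a high quantile with non-coverage probability at most $p$. This loses in rate. Suppose $|R(u)|\asymp u^\beta$ in Theorem 4.1. If $\Pr_G[\tilde q<q_p(G)]\le p$ for all $G\in\mathcal C(\beta,\varepsilon,u_0)$, then
$$\log(\tilde q/q_p)\ge c\,\ell(\ell/n)^{\beta/(1+2\beta)}$$
with $F$-probability tending to one; see Appendix A.3. This is of larger order than both terms in (3.5).

*Remark 4.2.* The range $\ell=o(n)$ is the natural limit, even in the Pareto model on $[1,\infty)$. Let $\tilde q\ge1$ be valid for all $\gamma$. Apply inequality (A.9) below with $G$ the Pareto law of index $\gamma e^{\ell/n}$, for which $\mathrm{KL}(F\|G)=\ell/n+e^{-\ell/n}-1$. This gives $\mathrm E\log\tilde q\ge\gamma n(e^{\ell/n}-1)$. Since $\log q_p=\gamma\ell$, the relative bias of $\log\tilde q$ can vanish only if $\ell/n\to0$.

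## A APPENDIX

Let $U_1<\dots<U_n$ be uniform order statistics with $X_{n-j+1,n}=q_{U_j}$, and let $\mathcal F_k=\sigma(U_{k+1},\dots,U_n)$. We use three standard facts.

First, the ratios $V_j=U_j/U_{k+1}$, $j\le k$, are the order statistics of $k$ uniforms and are independent of $\mathcal F_k$. We put $V_{k+1}=1$. The variables $e_j=j\log(U_{j+1}/U_j)$ are independent standard exponentials.

Second, $M_k=(n+1)U_{k+1}/(k+1)$ is a mean-one martingale with respect to $\mathcal F_k$ as $k$ decreases.

Third, Chernoff's bound for the binomial distribution gives
$$\Pr\bigl[|\log(nU_{i+1}/i)|>\tau\bigr]\le2e^{-i\tau^2/3},\qquad0<\tau\le1.\tag{A.1}$$

### A.1 An Exponential Bound

Fix $\beta>0$ and a family $\mathcal K$ of monotone kernels that is compact in $C[0,1]$. Let $K\in\mathcal K$, let $c_j$ be as in (2.5), and let $r$ be a measurable function with $|r(v)-v^\beta|\le\varepsilon\le1$ on $(0,1]$. Define
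$$D=\frac1L\sum_{j=1}^kjc_j\{r(V_j)-r(V_{j+1})\},\qquad m=-\beta\int_0^1K(v)v^\beta\,dv.$$

**Lemma A.1.** *There is a constant $C$, depending only on $\mathcal K$, such that $|m|\le C$ and $|D|\le C$ whenever $0<L\le k$. For every $\delta>0$ there is a $\zeta=\zeta(\delta,\beta,\mathcal K)>0$ such that, if $k\ge1/\zeta$, $0<L\le\zeta k$ and $|\lambda|\le\zeta k$, then $\mathrm E|D-m|\le C\varepsilon+\delta$ and*
$$\mathrm E\exp\Bigl(-\sum_{j=1}^kc_je_j-\lambda D\Bigr)\le\exp\{-L-\lambda m+|\lambda|(C\varepsilon+\delta)\}.$$

*Proof.* Put $a_j=jc_j/L$ and $a_0=a_{k+1}=0$. Summation by parts gives
$$D=\sum_{j=1}^{k+1}(a_j-a_{j-1})\,r(V_j).$$
The sequences $j/k$ and $kc_j/L$ are monotone and uniformly bounded, so $\sum|a_j-a_{j-1}|\le C/2$ for a suitable $C$. Hence $|D|\le C$, and we may take $C\ge\sup|K|\ge|m|$. Replacing $r(v)$ by $v^\beta$ changes $D$ by at most $C\varepsilon$, so we may assume $\varepsilon=0$.

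If each $V_j$ is replaced by $(j-1)/k$, then $D$ becomes
$$-\sum_{j=1}^ka_j\bigl\{(j/k)^\beta-((j-1)/k)^\beta\bigr\}.$$
As $\zeta\to0$, we have $a_j=(j/k)K(j/k)+o(1)$ uniformly, so this sum tends to $m$ uniformly over $\mathcal K$. By uniform continuity of $v^\beta$ and the Dvoretzky–Kiefer–Wolfowitz inequality, there is a $\kappa>0$ such that the event $B=\{|D-m|>\delta/2\}$ has probability at most $2e^{-4\kappa k}$ for all small $\zeta$. This proves the bound on $\mathrm E|D-m|$.

Since $\prod(1+c_j)=e^L$, the variable $\exp(L-\sum c_je_j)$ is the density of a probability measure $\tilde{\mathrm P}$. For small $\zeta$ its second moment is
$$\prod_j\frac{(1+c_j)^2}{1+2c_j}\le\exp\Bigl(2\sum_jc_j^2\Bigr)\le e^{2\kappa k}.$$
The Cauchy–Schwarz inequality gives $\tilde{\mathrm P}(B)\le2e^{-\kappa k}$. With $\lambda_0=\kappa k/(2C)$ and $k$ large,
$$\tilde{\mathrm E}\,e^{\lambda_0|D-m|}\le e^{\lambda_0\delta/2}+2\le e^{\lambda_0\delta}.$$
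By Jensen's inequality, $\tilde{\mathrm E}\,e^{|\lambda||D-m|}\le e^{|\lambda|\delta}$ for all $|\lambda|\le\lambda_0$. The expectation in the lemma equals $e^{-L}\,\tilde{\mathrm E}\,e^{-\lambda D}$, and the claim follows. ∎

### A.2 Proof of Theorem 3.1

Limits are taken as $\omega\to\infty$, uniformly in $F\in\mathcal C$, $n\ge2$ and $p\le1/n$. The number $\varepsilon$ is taken small, depending only on $\beta$. For $k_0\le k\le k_1$,
$$\log k_0\le L_k\le\ell\le2k/\omega,$$
so $L_k\to\infty$ and $L_k/k\to0$.

*Step 1: the external estimates.* Put $N_k=\log\{U_{2k+1}^2/(U_{k+1}U_{4k+1})\}$. Suppose that $8k\le nu_0$ and that $|\log(nU_{i+1}/i)|\le\varepsilon$ for $i=k,2k,4k$. Applying (2.3) at $u=8k/n$ gives
$$T_k/\gamma=N_k+R(k/n)\{(2^\beta-1)^2+O(\varepsilon)\},\tag{A.2}$$
where the implied constant depends only on $\beta$.

Let $\Omega\in\mathcal F_{k_1}$ be the event that
$$|\log(nU_{i+1}/i)|\le\tau:=\varepsilon(k_1/n)^{2\beta}\qquad\text{for }i=k_1,2k_1,4k_1,8k_1.$$
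Since $k_1\tau^2\asymp\ell e^\omega\omega^{-1-4\beta}$, inequality (A.1) gives $\Pr(\Omega^c)\le p^3$ for large $\omega$.

On $\Omega$, both $|N_{k_1}|$ and $|N_{2k_1}|$ are at most $4\varepsilon|R(k_1/n)|$. By (A.2) and (2.3), $T_{2k_1}/T_{k_1}=2^\beta+O(\varepsilon)$. So, on $\Omega$ and for large $\omega$,
$$2\beta/3\le\hat\beta\le3\beta/2,\qquad \gamma/2\le\hat\gamma\le2\gamma,\qquad U_{k_1+1}\le u_0.$$
Take $\mathcal K=\{K_b:\beta/3\le b\le3\beta\}$. By (2.6), the values of $m$ for the two kernels in (3.2) have opposite signs, and their absolute values are at least some $m_0=m_0(\beta)>0$. Choose $\varepsilon$ and $\delta$ so that $C\varepsilon+\delta\le m_0/2$ in Lemma A.1.

*Step 2: validity.* Condition on $\mathcal F_k$ and work on the event $\Omega\cap\{\hat k=k\}$, which belongs to $\mathcal F_k$. Write $u=U_{k+1}$ and $L=L_k$. For either kernel, (2.1) shows that $S=S_k(K,L)$ satisfies
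$$S/\gamma=\sum_{j=1}^kc_je_j+LR(u)D,\qquad\text{with } r(v)=R(uv)/R(u).\tag{A.3}$$
Select the kernel for which $mR(u)>0$. This choice is $\mathcal F_k$-measurable.

Write $X_{n+1}=q_U$, with $U$ uniform and independent of the sample. If $X_{n+1}>\hat q_p$, then $U<u$ and
$$\log(u/U)+R(U)-R(u)>S/\gamma.\tag{A.4}$$
By (2.3), $|R(U)-R(u)|\le2|R(u)|$. Given the sample, the exceedance probability is therefore at most $u\exp\{-S/\gamma+2|R(u)|\}$. Lemma A.1 with $\lambda=LR(u)$ now yields
$$\Pr[X_{n+1}>\hat q_p\mid\mathcal F_k]\le u\exp\{-L-|R(u)|(Lm_0/2-2)\}\le ue^{-L}=\frac{np}{n+1}M_k.$$
Redefine $\hat k=k_1$ outside $\Omega$. Then $\hat k$ is a bounded stopping time, so $\mathrm EM_{\hat k}=1$. Hence
$$\pi_F(\hat q_p)\le\frac{np}{n+1}+p^3\le p.$$
As $\ell\le\eta n$ means $\omega\ge\log(1/\eta)$, this proves (a).

*Step 3: the selected threshold.* By (2.3), $|R(uv)|\le2|R(u)|$ for $v\le1$, and $|R(u/2)|\asymp|R(u)|$. Let $k_*$ be the largest power of two $k\le nu_0$ with $|R(k/n)|\le s(k)$.

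Fix a power of two $J$. At $k=Jk_0$, the bounds in (2.3) make $|R(k/n)|$ exponentially small in $\omega$, while $s(k)\ge1/(J\omega)$. For $k\ge k_1/J$, it is $s(k)$ that is exponentially small, while $|R(k/n)|\ge(16J\omega)^{-2\beta}$. Thus $k_*/k_0\to\infty$ and $k_*/k_1\to0$. Maximality of $k_*$ and the two properties of $R$ just noted give
$$|R(k_*/n)|\asymp s(k_*)\asymp r_n(F)/\ell.\tag{A.5}$$

By (A.1), with probability tending to one, $\Omega$ occurs and (A.2) holds for all powers of two in $[k_0,k_1]$. We argue on this event and take $J$ large.

If $k\ge Jk_*$, then $|R(k/n)|\ge|R(k_*/n)|/2$ and $s(k)\le J^{-1/2}s(k_*)$. So (3.1) requires $|N_k|\ge c\,s(k_*)\ge c\,k_*^{-1/2}$ for some $c>0$. By (A.1), this has probability at most $6e^{-c'k/k_*}$. The sum of these bounds over the powers of two $k\ge Jk_*$ tends to zero as $J\to\infty$.

If $k\le k_*/J$, then $|R(k/n)|\le2J^{-1/2}s(k)$. So (3.1) holds as soon as $|N_k|\le k^{-1/2}/4$. Now
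$$N_k=\sum_{k<j\le2k}\frac{e_j}j-\sum_{2k<j\le4k}\frac{e_j}j.$$
Hence $\sqrt kN_k\to_dN(0,3/4)$, and $N_k,N_{k/4},N_{k/16},\dots$ are independent. The probability that $|N_k|\le k^{-1/2}/4$ fails at $i$ successive such values is eventually at most $(1-c'')^i$, for some $c''>0$.

Together these bounds give $\log(\hat k/k_*)=O_P(1)$.

*Step 4: accuracy.* By Step 3 it suffices to treat a deterministic $k\asymp k_*$. On $\Omega$, for either kernel, (A.3) gives
$$\frac{Y_k+S-\log q_p}\gamma=\log\frac{k+1}{nu}+\Bigl(\sum c_j-L_k\Bigr)+\sum c_j(e_j-1)+LR(u)D+R(u)-R(p).\tag{A.6}$$
The first term is $O_P(k^{-1/2})$ and the second is $O(\ell^2/k)$. The third is $O_P(\ell/\sqrt k)$, because the weights are $\mathcal F_k$-measurable. The remaining terms are $O_P(\ell s(k_*))$. Finally, $S/(\gamma L)\to1$ in probability, so the truncation at zero in (3.2) is inactive with probability tending to one. By (A.5), this proves (b). ∎

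### A.3 Proof of Theorem 4.1

We may assume that $\varepsilon$ is small enough for (A.5) to apply. Take $u_0$ so small that $F\in\mathcal C(\beta,\varepsilon/2,u_0)$, that $u_0^{\beta/6}\le1/2$, and that, for $u\le u_0$ and $v\le1$,
$$u^{3\beta/2}\le|R(u)|\le u^{2\beta/3},\qquad|R(uv)|\le2v^{\beta/2}|R(u)|.$$
The last inequality is Potter's bound.

Put $k=k_*$, $u_*=k/n$, $L=\log(u_*/p)$ and $\Delta=\delta|R(u_*)|$, where $\delta$ is a small constant. By (A.5), $k^{-1/2}=O(u_*^{\beta/2})$, so $k$ is at least of order $n^{\beta/(1+\beta)}$. Since $\ell\ge\log n$, it follows that $L\asymp\ell$ and $L\Delta\asymp r_n$. Also $\Delta\to0$.

*The alternative.* Let $\psi(u)=u\min(1,u/u_*)^\Delta$, and let $G_n$ be the law of $q_{\psi(U)}$ for uniform $U$. It satisfies (2.1) with tail index $(1+\Delta)\gamma$ and remainder $R_G$ given by
$$(1+\Delta)R_G(u)=R(\psi(u))+\Delta\log^+(u/u_*).$$
By Potter's bound, the last term is at most $(2\delta/\beta)|R(\psi(u))|$ for $u\le u_0$. Moreover, $u^{1+\Delta}\le\psi(u)\le u$, and $v^{1+\Delta}\le\psi(uv)/\psi(u)\le v$ for $v\le1$. Consequently, for small $\delta$ and large $n$,
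$$\Bigl|\frac{R_G(uv)}{R_G(u)}-v^\beta\Bigr|\le\frac\varepsilon2+O(\delta+\Delta),\qquad \tfrac12u^{3\beta(1+\Delta)/2}\le|R_G(u)|\le2u^{2\beta/3}.$$
Thus $G_n\in\mathcal C(\beta,\varepsilon,u_0)$. Evaluating (3.3) at $u_*$ gives $r_n(G_n)=O(r_n)$. Since $\sup_{u\le p}|R(u)|\le2\Delta/\delta=o(L\Delta)$,
$$\log q_p(G_n)-\log q_p(F)\sim\gamma L\Delta.\tag{A.7}$$

The density of $\psi(U)$ is $(1+\Delta)^{-1}(u_*/u)^{\Delta/(1+\Delta)}$ for $u<u_*$, and one otherwise. Let $\Lambda$ be the log-likelihood ratio of $n$ copies of $\psi(U)$ with respect to $n$ uniforms. Under the uniform law, which generates the sample from $F$,
$$\mathrm E\Lambda=k\Bigl\{\frac\Delta{1+\Delta}-\log(1+\Delta)\Bigr\}\ge-\frac{k\Delta^2}2,\qquad\operatorname{var}\Lambda\le2k\Delta^2.\tag{A.8}$$

*Part (a).* If $r_n\to\infty$, then eventually $\ell\ge\sqrt k$. Hence $k\Delta^2\le2\delta\ell\Delta\le L\Delta/8$ for small $\delta$. By (A.8) and Chebyshev's inequality, $\Lambda\ge-L\Delta/8$ with probability tending to one. Consider
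$$B=\bigl\{\log\tilde q\le\log q_p(F)+\gamma L\Delta/4,\ \ \Lambda\ge-L\Delta/8\bigr\}.$$
On $B$, a new observation $q_{\psi(U)}$ exceeds $\tilde q$ whenever $\psi(U)\le pe^{-L\Delta/3}$. The latter event has probability at least
$$p\exp\{-L\Delta/3+L\Delta/(1+\Delta)\}\ge pe^{L\Delta/2}.$$
Changing measure on $B$ gives $\pi_{G_n}(\tilde q)\ge pe^{3L\Delta/8}\Pr_F(B)$. Choose $c$ with $cr_n\le L\Delta/4$. The hypothesis then forces $\Pr_F(B)\to0$, which proves (a).

*Part (b).* If $r_n=O(1)$, then $\ell=O(\sqrt k)$ and $k\Delta^2=O(1)$. By (A.8), events whose probability tends to one under $F$ have probability bounded away from zero under $G_n$. In view of (A.7), the error cannot be $o_P(r_n)$ under both. ∎

*Proof of Remark 4.1.* Repeat the construction with $u_*=(\ell/n)^{1/(1+2\beta)}$ and $k=nu_*$. Again $L\asymp\ell$, and now $k\Delta^2\asymp\delta^2\ell$. For small $\delta$, (A.8) gives $\Lambda\ge-\ell/2$ with probability tending to one. Hence
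$$\Pr\nolimits_F[\tilde q<q_p(G_n)]\le e^{\ell/2}p+o(1)\to0,$$
and (A.7) gives the claim. ∎

### A.4 Proof of Theorem 4.2

Write $\Delta=\Delta_n$ and $\Pi=\Pi_n$, and put
$$k=\bigl\lfloor n\{\Delta/(2A)\}^{1/\beta}\bigr\rfloor,\qquad h=\frac{\ell_\beta\Delta}{2(1+2\beta)}.$$
Then $\Delta\to0$, $k\Delta\sim(1+\beta)\ell_\beta/\beta$ and $L_k\sim\ell_\beta\asymp\ell=o(k)$. Also $\Pi=2(1+\beta)h\asymp\ell^2/k$, so both $\Delta$ and $1/k$ are $o(\Pi)$.

*Upper bound.* Take $K(v)=(1+\beta)(1-v^\beta)/\beta$, for which
$$m=-\frac{\beta}{1+2\beta},\qquad\int_0^1K^2=\frac{2(1+\beta)}{1+2\beta}.$$
For $\delta>0$, let
$$\log\tilde q=Y_k+S_k(K,L),\qquad L=L_k+(1+\delta)h-\theta\Pi.$$
All $c_j$ are nonnegative, and $|R(u)-R(u')|\le(A/\beta)|u^\beta-u'^\beta|$. Hence, with $S=S_k(K,L)$ and $u=U_{k+1}$,
$$\Bigl|S/\gamma-\sum c_je_j\Bigr|\le-\lambda D,\qquad\lambda=LAu^\beta/\beta,$$
where $D\le0$ is computed with $r(v)=v^\beta$. At $u=k/n$ we have $\lambda|m|\sim h$.

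Let $\delta'$ be small compared with $\delta$. By (A.1), the event $u>(1+\delta')k/n$ eventually has probability at most $p^3$. Outside this event, the argument at (A.4) and Lemma A.1 bound the exceedance probability given $\mathcal F_k$ by
$$u\exp\{-L+\lambda(|m|+\delta')+Au^\beta/\beta\}\le u\,e^{-L_k+\theta\Pi}.$$
Taking expectations gives $\pi_F(\tilde q)\le pe^{\theta\Pi}$.

For the bias, use the decomposition (A.6) with $-\lambda D$ as an upper bound for the fourth term. The ingredients are
$$\mathrm E\log\frac{k+1}{nU_{k+1}}\le\frac1k,\qquad\sum c_j-L\sim\frac{L^2}{2k}\int K^2\sim2\beta h,\qquad\mathrm E(-\lambda D)\sim h.$$
The last relation uses independence of $u$ and $D$, the fact that $\mathrm EU_{k+1}^\beta\sim(k/n)^\beta$, and Lemma A.1. The terms $R(u)-R(p)$ contribute $O(\Delta)$. Uniformly over the class,
$$\gamma^{-1}\mathrm E\log(\tilde q/q_p)\le(1+\delta)h-\theta\Pi+2\beta h+h+o(\Pi)=(1-\theta)\Pi+\delta h+o(\Pi).$$
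Since $\delta$ is arbitrary, the upper bound follows.

*Lower bound.* For equivalent laws $F$ and $G$, a change of measure and Jensen's inequality give
$$\log\pi_G(\tilde q)\ge\mathrm E_F\log\bar G(\tilde q)-n\,\mathrm{KL}(F\|G).\tag{A.9}$$
Let $e_0$ be standard exponential, and let $F$ and $G$ be the laws of $\exp\int_0^{e_0}f$ and $\exp\int_0^{e_0}g$, where
$$f(t)=1+Ae^{-\beta t},\qquad g(t)=\max\{f(t),\ (1+\Delta)(1-Ae^{-\beta t})\}.$$
Both belong to $\mathcal H(A,\beta)$, with tail indices $1$ and $1+\Delta$. Define $t_0$ by $(2+\Delta)Ae^{-\beta t_0}=\Delta$. Then $e^{-t_0}\sim k/n$, $\ell-t_0\sim\ell_\beta$, and
$$g(t)-f(t)=\Delta\bigl(1-e^{-\beta(t-t_0)}\bigr)_+.$$

Define $\phi$ by $\int_0^{\phi(t)}g=\int_0^tf$. The variable $-\log\bar G(X)$ is distributed as $\phi(e_0)$ under $F$ and as $e_0$ under $G$. Therefore
$$\mathrm{KL}(F\|G)=\int_0^\infty e^{-t}\{\phi'(t)-1-\log\phi'(t)\}\,dt.$$
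We have $\phi(t)=t$ for $t\le t_0$. Beyond $t_0$, the functions $f$ and $g$ are $1+O(\Delta)$ and have Lipschitz constants $O(\Delta)$. So $\phi'(t)=f(t)/g(\phi(t))$ is uniformly $1+O(\Delta)$, and
$$1-\phi'(t)=\Delta\bigl(1-e^{-\beta(t-t_0)}\bigr)+O\{\Delta^2(1+t-t_0)\},\qquad t>t_0.$$
It follows that
$$n\,\mathrm{KL}(F\|G)\sim\tfrac12k\Delta^2\int_0^1(1-v^\beta)^2\,dv\sim2\beta h.$$

Put $y_0=\int_0^{t_0}f$. Then $\log q_p(F)=y_0+\ell-t_0+O(\Delta)$ and, uniformly in $y$,
$$-\log\bar G(e^y)\le t_0+\frac{(y-y_0)_+}{1+\Delta}+O(\Delta).$$
Insert this bound and $\log\pi_G(\tilde q)\le-\ell+\theta\Pi$ into (A.9). We obtain
$$\mathrm E_F(\log\tilde q-y_0)_+\ge(1+\Delta)\{\ell-t_0-\theta\Pi-2\beta h+o(\Pi)\}=\log q_p(F)-y_0+(1-\theta+o(1))\Pi,$$
because $\ell_\beta\Delta-2\beta h=\Pi$.

It remains to bound the negative part. We have $\tilde q\ge X_{1,n}\ge1$ and $\Pr_F[\tilde q\le x]\le\pi_F(\tilde q)/\bar F(x)$. Hence
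$$\mathrm E_F(y_0-\log\tilde q)_+\le pe^{\theta\Pi}\int_0^{t_0}e^tf(t)\,dt\le2e^{t_0-\ell+\theta\Pi}.$$
When $\Pi\le1$, this is $O(1/k)$ because $p\le1/n$. When $\Pi>1$, it is $\exp\{-(1+o(1))\ell_\beta\}$. In both cases it is $o(\Pi)$, which completes the proof. ∎

## References

Beirlant, J., Joossens, E., and Segers, J. (2005), "Unbiased tail estimation by an extension of the generalized Pareto distribution," CentER Discussion Paper 2005-112, Tilburg University.

Beirlant, J., Joossens, E., and Segers, J. (2009), "Second-order refined peaks-over-threshold modelling for heavy-tailed distributions," *Journal of Statistical Planning and Inference*, 139, 2800–2815.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge: Cambridge University Press.

Csörgő, S., Deheuvels, P., and Mason, D. (1985), "Kernel estimates of the tail index of a distribution," *The Annals of Statistics*, 13, 1050–1077.

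Drees, H. (1998), "Optimal rates of convergence for estimates of the extreme value index," *The Annals of Statistics*, 26, 434–448.

Drees, H. and Kaufmann, E. (1998), "Selecting the optimal sample fraction in univariate extreme value estimation," *Stochastic Processes and their Applications*, 75, 149–172.

Feuerverger, A. and Hall, P. (1999), "Estimating a tail exponent by modelling departure from a Pareto distribution," *The Annals of Statistics*, 27, 760–781.

Francioni, I. and Herzog, F. (2012), "Probability-unbiased Value-at-Risk estimators," *Quantitative Finance*, 12, 755–768.

Gerrard, R. and Tsanakas, A. (2011), "Failure probability under parameter uncertainty," *Risk Analysis*, 31, 727–744.

Gomes, M. I. and Martins, M. J. (2002), "Asymptotically unbiased estimators of the tail index based on external estimation of the second order parameter," *Extremes*, 5, 5–31.

Gösgens, M., van Parys, B. P. G., and Zwart, B. (2026), "Large and moderate deviations for conservative tail-index estimation," arXiv:2609.31127.

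de Haan, L. and Ferreira, A. (2006), *Extreme Value Theory: An Introduction*, New York: Springer.

Hall, P., Peng, L., and Tajvidi, N. (2002), "Effect of extrapolation on coverage accuracy of prediction intervals computed from Pareto-type data," *The Annals of Statistics*, 30, 875–895.

Hall, P. and Welsh, A. H. (1984), "Best attainable rates of convergence for estimates of parameters of regular variation," *The Annals of Statistics*, 12, 1079–1084.

Pasche, O. C., Lam, H., and Engelke, S. (2025), "Extreme conformal prediction: reliable intervals for high-impact events," arXiv preprint.

Pitera, M. and Schmidt, T. (2022), "Estimating and backtesting risk under heavy tails," *Insurance: Mathematics and Economics*, 104, 1–14.

Van Parys, B. P. G., Mohajerin Esfahani, P., and Kuhn, D. (2021), "From data to decisions: distributionally robust optimization is optimal," *Management Science*, 67, 3387–3402.

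Weissman, I. (1978), "Estimation of parameters and large quantiles based on the k largest observations," *Journal of the American Statistical Association*, 73, 812–815.

Zhou, Z. (2026), "Honest confidence sets for the tail index under second-order bias of unknown exponent," arXiv:2612.08077.
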